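# TIGHT SIZE BOUNDS FOR APPROXIMATE CONVEX FORMULATIONS OF MINIMUM COST MULTIFLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Karzanov solve the minimum cost maximum multiflow problem in a graph with $m$ edges and $k$ terminals by working with *regular functions*. These describe the relevant multiflows by $O(m)$ linear inequalities, which change whenever the dual solution changes. We determine how large a description must be if it is to serve for all costs and capacities at once and may overestimate the multiflow value by a factor $\alpha$.

For all $m\ge k\ge 2$ and every $\alpha\ge1$, the worst-case number of constraints is
$$\Theta\Big(m\Big(1+\frac{\log k}{\log 2\alpha}\Big)\Big).$$
The upper bound is attained by a linear program. The lower bound holds for graphs of maximum degree three, and it allows arbitrary convex constraints of bounded dimension. In particular, $O(m)$ such constraints can force an error factor $k^{\Omega(1)}$. For every fixed $\alpha<2$, we also show that $\Theta(m\log k)$ constraints are needed in complete graphs in which at most half of the vertices are terminals.

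## 1. Introduction

All graphs are finite and undirected. We consider a graph $G=(VG,EG)$ with $m$ edges and a set $T\subseteq VG$ of $k\ge2$ *terminals*. A *$T$-path* is a simple path whose ends are distinct terminals, and $\chi^P$ is the incidence vector of the edges of a path $P$. A *multiflow* $f$ gives nonnegative weights to the $T$-paths. Its *value* is $\sum_P f(P)$ and its *load* is $\zeta^f:=\sum_Pf(P)\chi^P$. For capacities $c$ and costs $a$ in $\mathbb R_+^{EG}$, the *minimum cost maximum multiflow* problem asks:

(1.1) *among the multiflows with $\zeta^f\le c$ that have the largest value, find one minimizing $a\cdot\zeta^f$.*

For integer capacities, Karzanov [Ka] showed that (1.1) has a half-integral solution. Goldberg and Karzanov [GK] gave combinatorial polynomial algorithms to find one; see [Hi] for a later scaling algorithm.

The algorithms of [GK] work with loads in place of multiflows. Once positive edge lengths $l$ are fixed, the loads of the multiflows that use only $T$-paths of minimum length are the *regular functions*, and these are defined by $O(m)$ local inequalities [GK, (2.9) and Statement 2.3]. However, $l$ comes from the current dual solution, so the inequalities must be rebuilt as the algorithm proceeds. We ask whether one system of comparable size can replace all of them, at least approximately.

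Let $\nu(h)$ be the largest value of a multiflow with $\zeta^f\le h$. For $\alpha\ge1$ put
$$K_\alpha:=\{(h,v): h\in\mathbb R_+^{EG},\ 0\le v\le\alpha\,\nu(h)\}.$$
A *formulation of width $D$ and size $R$* is a system in the variables $h,v$ and finitely many auxiliary variables $w$. It consists of any number of linear equations and of constraints

(1.2) $\ \Phi_r(h,v,w)\in C_r$ for $r=1,\dots,R$, where $\Phi_r$ is an affine map to $\mathbb R^D$ and $C_r\subseteq\mathbb R^D$ is convex.

It has *ratio* $\alpha$ if the projection $K'$ of its solution set to the variables $h,v$ satisfies

(1.3) $\ K_1\subseteq K'\subseteq K_\alpha$.

The formulation may depend on $G,T,\alpha$ in any way. Linear programs have width 1. Second-order cone programs (after splitting the cones into three-dimensional ones) and semidefinite programs with blocks of bounded order have bounded width.

To use a formulation, one adds the bounds $h\le c$ and maximizes $v$, or fixes $v$ and minimizes $a\cdot h$. For $\alpha=1$ these two steps solve (1.1). In general, the optimum cost is at most that of a cheapest multiflow of value $v$, and every feasible $h$ carries a multiflow of value $v/\alpha$.

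The upper bound is simple.

**Theorem 1.** *For all $G,T$ and $\alpha\ge1$ there is a linear formulation of ratio $\alpha$ and size*
$$2m\Big\lceil \frac{\log k}{\log(\lfloor\alpha\rfloor+1)}\Big\rceil+m+2=O\Big(m\Big(1+\frac{\log k}{\log2\alpha}\Big)\Big).$$

For $\alpha=1$ this is the familiar separation of the terminals by their binary digits, which is also behind the isolating cuts algorithm of [LP]. Our main result is that Theorem 1 is optimal for every $\alpha$, even among nonlinear formulations of bounded width.

**Theorem 2.** *For every $D$ there is $c_D>0$ with the following property. For all $m\ge k\ge2$ there is a graph with at most $m$ edges, $k$ terminals and maximum degree at most three for which, for every $\alpha\ge1$, each formulation of width $D$ and ratio $\alpha$ has size at least*
$$c_D\,m\Big(1+\frac{\log k}{\log2\alpha}\Big).$$

Thus, in the worst case and for bounded width:

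- every constant ratio costs $\Theta(m\log k)$ constraints;
- ratio $k^{1/j}$ costs $\Theta(jm)$ constraints, for $1\le j\le\log_2k$;
- a formulation as small as the system for regular functions has ratio $k^{\Omega(1)}$.

For ratios below 2 no special graph is required.

**Theorem 3.** *Fix $D$ and $1\le\alpha<2$. If $G$ is complete and $2\le k\le|VG|/2$, then the least size of a formulation of width $D$ and ratio $\alpha$ is $\Theta(m\log k)$.*

Some bound on the width is necessary, since a single constraint of width $m+1$ describes $K_1$. The theorems make no claim about general semidefinite programs or about running times.

We know of no published lower bound for multiflow formulations beyond the dimension bound $\Omega(m)$. The link between formulations and nonnegative matrices is due to Yannakakis [Ya]. It was extended to approximations in [BFPS] and to cones in [GPT], and Fawzi and Parrilo [FP] used it for semidefinite blocks of bounded order. For network problems that do have small formulations, even passing the dimension bound has been difficult. For spanning trees, Pokutta [Po] treated symmetric formulations, including approximate ones, and Pelleriti and Pokutta [PP] recently passed the dimension bound for exact linear formulations without symmetry. When $\alpha>1$ our matrices have no zero entries, so arguments about supports give nothing. For a related family of shifted matrices, Hrubeš [Hr] showed that strong lower bounds which are uniform in the shift would imply circuit lower bounds.

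We borrow from Chan, Lee, Raghavendra and Steurer [CLRS] the idea that a function of high entropy barely notices a small instance planted at random. The factor $\log k/\log2\alpha$ comes from a volume argument, in the spirit of the bound of Danzer and Grünbaum [DG] on antipodal sets. Most of the work goes into showing that this factor is paid separately on a constant fraction of the edges.

Section 2 proves Theorem 1 and converts a formulation into a decomposition of path lengths into nonnegative terms. Section 3 constructs the graphs and derives Theorems 2 and 3 from a single lemma, whose proof takes the remaining sections. Section 4 shows that almost all the mass of the terms belongs to individual edges, and that one constraint serves only boundedly many edges at a time, on average. Section 5 compares the terms under different length functions. Section 6 shows that a small formulation must confuse two terminals on many edges of one path, and derives a contradiction.

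## 2. Formulations and decompositions

*Proof of Theorem 1.* Let $q:=\lfloor\alpha\rfloor$ and $j:=\lceil\log k/\log(q+1)\rceil$. Give the terminals distinct vectors $\pi(s)\in\{0,\dots,q\}^j$. For $i=1,\dots,j$ take a nonnegative flow $g_i$ on the $2m$ orientations of the edges, conserved outside $T$. Let $\operatorname{ex}_i(s)$ be its net inflow at $s$. Require
$$\sum_i\big(g_i(u,u')+g_i(u',u)\big)\le h(uu')\quad(uu'\in EG),\qquad 0\le v\le\sum_i\sum_{s\in T}\pi_i(s)\operatorname{ex}_i(s).$$

Given a multiflow, put each of its paths into some $g_i$ for which $\pi_i$ differs at the two ends, directed towards the larger value. Each unit of flow adds at least 1 to the last sum. Hence $K_1\subseteq K'$.

Conversely, decompose each $g_i$ into circuits and $T$-paths. A circuit adds nothing to the last sum, and a unit of flow on a path adds at most $q$. Hence $v\le q\,\nu(h)$. Finally, $q+1\ge\sqrt{2\alpha}$ gives the asymptotic estimate. •

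**Statement 2.1.** *If $G$ has a $T$-path, then every formulation of width $D$ and finite ratio has size $R\ge(m+1)/D$.*

*Proof.* The set $K'$ has dimension $m+1$ and contains no line. Consider a direction in the affine hull of the solution set along which all $\Phi_r$ are constant. It gives a line of solutions, so it does not change $(h,v)$. Thus $(h,v)$ is an affine function of the $DR$ coordinates of $(\Phi_1,\dots,\Phi_R)$. •

Now let $(l_X)$ be a finite family of nonnegative length functions on $EG$, under each of which every $T$-path has length at least 2. For a $T$-path $P$ define a function of $X$ by
$$S_P(X):=l_X(P)-2/\alpha.\tag{2.1}$$
An *$(R,d)$-decomposition* consists of linear spaces $W_1,\dots,W_R$ of functions of $X$, each of dimension at most $d$, and of a representation
$$S_P=f_{1,P}+\dots+f_{R,P},\qquad f_{r,P}\in W_r,\quad f_{r,P}\ge0,\tag{2.2}$$
for every $T$-path $P$. We call the $f_{r,P}$ the *terms* of $P$. The next statement is a form of the factorization theorem of [Ya, GPT].

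**Statement 2.2.** *If $G$ has a $T$-path, a formulation of width $D$, size $R$ and ratio $\alpha$ yields an $(R,D+1)$-decomposition.*

*Proof.* Let $Y$ be the set of solutions $z=(h,v,w)$ with $v=1$, and let $A$ be its affine hull. Replace each $C_r$ by $\Phi_r(Y)$, and put $C:=\prod C_r$ and $\Phi:=(\Phi_r)$. Then $Y=\{z\in A:\Phi(z)\in C\}$ and $\Phi(A)\subseteq\operatorname{aff}C$. Moreover, $\Phi$ maps a relative interior point of $Y$ to a relative interior point of $C$.

Fix $X$. By (1.3), the function $\ell(z):=l_X\cdot h-2/\alpha$ is nonnegative on $Y$. On the linear space parallel to $\operatorname{aff}C$, consider the convex function
$$u\mapsto\inf\{\ell(z):z\in A,\ \Phi(z)-u\in C\}.$$
It is less than $+\infty$ near 0, and it is finite and nonnegative at 0. So it has a subgradient $\xi=(\xi_r)$ at 0, and
$$\ell(z)\ge\xi\cdot(\Phi(z)-u)\qquad\text{for all }z\in A,\ u\in C.$$
The affine function $\ell-\xi\cdot\Phi$ is therefore bounded below on $A$. Hence it is a constant $\beta$, and $\beta+\xi\cdot u\ge0$ on $C$. Since $C$ is a product, we can write $\beta=\sum\beta_r$ so that $\beta_r+\xi_r\cdot u\ge0$ for all $u\in C_r$.

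For each $P$ choose $z_P\in Y$ with $h=\chi^P$. Put $f_{r,P}(X):=\beta_r(X)+\xi_r(X)\cdot\Phi_r(z_P)$. Let $W_r$ be spanned by $\beta_r$ and the coordinates of $\xi_r$, regarded as functions of $X$. •

We shall use two standard facts about a normed space of dimension $d$.

(2.3) (Volume bound.) Its unit ball contains at most $(1+2/\tau)^d$ points at mutual distances greater than $\tau$. Hence every subset of the ball contains a $\tau$-net of at most this size.

(2.4) (Auerbach's lemma.) It has a basis of unit vectors in which all coefficients of any vector $f$ are at most $\|f\|$ in absolute value.

## 3. Block networks

Fix $d$. Let $b$ be an integer that is sufficiently large in terms of $d$; the numerical estimates below use this without further mention. Let $2\le k\le b$ and $1\le\alpha\le b$. Put
$$\varepsilon:=b^{-2},\qquad\kappa:=b^{-11},\qquad\theta:=\kappa^{2d+2},\qquad L:=3b^{25}\theta^{-2}.$$
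We treat two cases together. In both, $N:=ML$ and $n:=N^{100d}$.

(A) $M:=b^4$ and $H:=N^{50}$.

(B) $M:=H:=1$.

The *block network* has $M$ *stages*. Each stage consists of $H$ disjoint *blocks*, and each block is a complete graph on $n$ vertices. Let $U_0=U_M:=T$, and let $U_1,\dots,U_{M-1}$ be disjoint sets of $H$ further vertices, called *hubs*. Every vertex of stage $j$ is joined to every vertex of $U_{j-1}\cup U_j$ by an edge, called a *connector*. There are
$$m_0:=MH\binom n2$$
*block edges* and at most $m_0$ connectors. The block containing a block edge $e$ is denoted by $B(e)$.

A *state* $X=(x,\lambda)$ consists of

- a bit $x_u$ for each block vertex $u$;
- an element $\lambda_B\in T$ for each block $B$;
- an element $\lambda_u\in T\cup\{o\}$ for each hub $u$, where $o$ is a new symbol.

A state gives every vertex a *label*. A terminal is its own label, and a hub $u$ has label $\lambda_u$. A vertex $u$ of a block $B$ has label $\lambda_B$ if $x_u=1$, and label $o$ otherwise. (The label $o$ plays the part of the central vertices of [GK].)

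The length $l_X(e)$ is 0 if the ends of $e$ have equal labels, 1 if exactly one of the two labels is $o$, and 2 otherwise. This is the distance between the labels in a star with center $o$. Hence every $T$-path has length at least 2.

**Lemma 3.1.** *Suppose that these length functions have an $(R,d)$-decomposition. Then*
$$R\ge\frac{m_0\ln k}{1200\,d^3\ln(1+2/\tau)},\tag{3.1}$$
*where $\tau:=1/(8\alpha)$ in case (A). In case (B) the same holds with $\tau:=(2-\alpha)/8$, provided that $\alpha<2-8\varepsilon$.*

*Proof of Theorem 2.* Let $d:=D+1$, and allow the constants to depend on $D$. For bounded $m$, take a single edge between two terminals and apply Statement 2.1.

Otherwise choose the largest $b$ for which $6m_0\le m$ in case (A). As $m_0$ is a polynomial in $b$, we have $m_0=\Omega(m)$ and $\log b=\Omega(\log m)$. Form the block network with $k':=\min\{k,b\}$ terminals, and leave the other terminals isolated. Then $\log k'=\Omega(\log k)$.

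Replace each vertex of degree $i\ge1$ by a path on $i$ vertices, each of which receives one of its edges. For a terminal, one vertex of this path becomes the terminal. The new graph has maximum degree at most three and between $m_0$ and $6m_0$ edges. Give the new edges length 0. All $T$-paths still have length at least 2, and every old $T$-path extends to a new one with the same lengths. By Statement 2.2, a formulation for the new graph gives an $(R,d)$-decomposition for the block network.

If $\alpha\le k'$, then Lemma 3.1 gives $R=\Omega(m\log k'/\log2\alpha)$, and here $\log k'/\log2\alpha\ge1/2$. If $\alpha>k'$, then $\log k/\log2\alpha=O(1)$ and Statement 2.1 suffices. •

*Proof of Theorem 3.* Theorem 1 gives the upper bound, and Statement 2.1 covers graphs of bounded size. Otherwise let $d:=D+1$ and choose the largest $b$ with $n\le|VG|/2$ in case (B). The block network with $\min\{k,b\}$ terminals is a subgraph of $G$, with $m_0=\Omega(m)$ and $\log b=\Omega(\log k)$. Adding the equations $h(e)=0$ for all other edges gives a formulation for this subgraph. Apply Statement 2.2 and Lemma 3.1. •

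From now on we fix an $(R,d)$-decomposition that violates (3.1). In particular, $R\le bm_0\le N^{51}n^2$.

A *route* $Q$ consists of one block from each stage, a sequence of $L$ distinct vertices in each chosen block, and one hub from each of $U_1,\dots,U_{M-1}$. Together with distinct terminals $s,t$, it determines a $T$-path $P=(s,Q,t)$ running through the stages in order. This path has $N$ block vertices and $2M$ connectors. We write $e\in Q$ if $e$ is one of its block edges. The *pattern* of $x$ is the sequence $y\in\{0,1\}^N$ of its bits along $Q$.

A block edge is *cut* if its two bits differ. Put $\sigma_e:=-1$ if $e$ is cut, and $\sigma_e:=1$ otherwise. Let $\operatorname{cut}(y)$ be the number of cut edges $e\in Q$. Since $\varepsilon\le2/\alpha$,
$$0\le S_P\le2N\qquad\text{and}\qquad\operatorname{cut}(y)-2\le S_P\le\operatorname{cut}(y)+4M-\varepsilon.\tag{3.2}$$

Random states and routes are uniform and independent. For a function of the state, $\|f\|:=\mathbb E|f|$ is called its *mass*.

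## 4. Concentrated terms and live edges

Call $f\in W_r$ *heavy* if $0\le f\le2N$ and $\|f\|\ge n^{-3}$. For $0<\eta\le1$, let $J_r(\eta)$ be the set of ends of the block edges $e$ such that $|\mathbb E f\sigma_e|\ge\eta\|f\|$ for some heavy $f\in W_r$. The following bound uses the entropy proof of Chang's inequality [IMR].

**Statement 4.1.** $|J_r(\eta)|\le64\,(5/\eta)^d\,\eta^{-2}\ln n$.

*Proof.* By (2.3), the functions $f/\|f\|$ with $f$ heavy contain an $(\eta/2)$-net of size at most $(5/\eta)^d$. Every edge counted in $J_r(\eta)$ satisfies $|\mathbb E g\sigma_e|\ge\eta/2$ for some $g$ in the net.

Fix $g$, and let $F$ be a spanning forest of the edges with this property. Under the uniform distribution the signs $\sigma_e$, $e\in F$, are independent and uniform. The function $g$ is a probability density bounded by $n^4$, so its relative entropy with respect to the uniform distribution is at most $4\ln n$. This is at least the sum of the relative entropies of the individual signs. By Pinsker's inequality, each of those is at least $\eta^2/8$. So $|F|\le32\eta^{-2}\ln n$, and $F$ covers at most $2|F|$ vertices. •

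A heavy function $f$ is *concentrated* on a block edge $e$ if
$$\mathbb E\big[f\cdot\mathbf 1(e\text{ is uncut})\big]\le\theta\|f\|.$$
Let $E_r$ be the set of edges on which some heavy $f\in W_r$ is concentrated. Their ends lie in $J_r(1/2)$, so $|E_r|=O(\log^2b)\le b$. Let $\rho_e$ be the number of indices $r$ with $e\in E_r$. Each block edge lies on $Q$ with probability at most $N/m_0$. Therefore
$$\mathbb E_Q\sum_{e\in Q}\rho_e\le b^2N.\tag{4.1}$$

Consider $P=(s,Q,t)$. If a term of $P$ is heavy and concentrated on an edge of $Q$, *assign* it to the first such edge. Let $F_e$ be the sum of the terms assigned to $e$. This function depends on the whole of $P$, although the notation does not show it. Clearly $\sum_{e\in Q}F_e\le S_P$. The next statement shows that the difference is far smaller than $L$ on average.

**Statement 4.2.** *For any distinct $s,t$ we have $\mathbb E_Q\big\|S_P-\sum_{e\in Q}F_e\big\|\le4M/\theta$.*

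*Proof.* By Statement 4.1, $|J_r(N^{-2})|\le N^{2d+5}$. Three given block vertices all lie on $Q$ with probability at most $(L/n)^3$. So $Q$ contains three vertices of some $J_r(N^{-2})$ with probability at most $R(N^{2d+6}/n)^3\le N^{-25}$. Such routes contribute at most $2N^{-24}$ to the expectation. Fix any other route, and put
$$\Lambda(f):=\mathbb E\Big[f\cdot\Big(1+\sum_{e\in Q}\sigma_e\Big)\Big].$$

The length of an edge $e\in Q$ is $(1-\sigma_e)/2$, and $\Lambda$ vanishes on it. The length of a connector depends on $\lambda$ and a single bit, so it is uncorrelated with every $\sigma_e$. Hence $\Lambda(S_P)\le4M$.

The terms that are not heavy have total mass at most $Rn^{-3}\le1/N$. Their total contribution to $\Lambda(S_P)$ is at least $-1$.

Let $f$ be a heavy term. By the choice of $Q$, all edges of $Q$ but at most one satisfy $|\mathbb Ef\sigma_e|<N^{-2}\|f\|$. Let $e$ be the exception, or any edge of $Q$ if there is none. Then
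$$\Lambda(f)\ge2\,\mathbb E\big[f\cdot\mathbf 1(e\text{ is uncut})\big]-\|f\|/N.$$
The first summand is nonnegative, and it exceeds $2\theta\|f\|$ if $f$ is unassigned.

Sum over all terms and use $\|S_P\|\le2N$. It follows that the unassigned heavy terms have total mass at most $(4M+3)/(2\theta)\le3.5M/\theta$. Adding $1/N$ and $2N^{-24}$ gives the result. •

A set $E_r$ may contain many edges. We now show that, for a typical $x$, only a bounded number of them matter.

**Statement 4.3.** *For each $r$ and $x$ there is a set $A_r(x)\subseteq E_r$ such that:*

(i) $\mathbb E_x|A_r(x)|\le12d^2$;

(ii) *if a heavy $f\in W_r$ is concentrated on $e$, then $\mathbb E\big[f\cdot\mathbf 1(e\notin A_r(x))\big]\le b^{-10}\|f\|$.*

*Proof.* For $e\in E_r$, consider the functions $f/\|f\|$ with $f\in W_r$ heavy and concentrated on $e$. Choose among them a $\kappa$-net $\mathcal N_e$ of size at most $(3/\kappa)^d$.

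We read the bits of $x$ adaptively and build a list of functions, initially empty. An edge $e\in E_r$ is *open* if some member of $\mathcal N_e$ is at distance greater than $\kappa$ from the span of the list. As long as some open edge has an unread bit, perform a round: take the first such edge and read its bits. If it is uncut, append to the list a member of $\mathcal N_e$ that shows it to be open. Let $A_r(x)$ be the set of edges that are open at the end.

Each round extends the list with conditional probability $1/2$. The list is linearly independent, and no edge is open once it spans $W_r$. So the number $Z$ of rounds is stochastically at most the waiting time for $d$ heads of a fair coin. Hence $\mathbb EZ^2\le4d^2+2d$. Both bits of every edge of $A_r(x)$ have been read, so $|A_r(x)|\le2Z^2$. This proves (i).

For (ii), scale $f$ to mass 1. Suppose that $e\notin A_r(x)$, and let $f_1,f_2,\dots$ be the final list. Then
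$$f=\sum_i\gamma_if_i+f',\qquad f'\in W_r,\quad\|f'\|\le2\kappa.$$
Each $f_j$ is at distance greater than $\kappa$ from the span of its predecessors, so $\kappa|\gamma_j|\le\|\sum_{i\le j}\gamma_if_i\|$. Start from $\|\sum_i\gamma_if_i\|\le2$ and remove the last summand repeatedly. Each removal multiplies the norm by at most $1+1/\kappa$. Thus $|\gamma_i|\le2(2/\kappa)^d$ for all $i$.

Let $g$ be the sum of the absolute values of a basis of $W_r$ as in (2.4). Then $\|g\|\le d$, and $|f'|\le2\kappa g$ pointwise. Each $f_i$ comes from an uncut edge. So at every state with $e\notin A_r(x)$,
$$f\le2\kappa g+2(2/\kappa)^d\sum_{e'\in E_r}\ \sum_{u\in\mathcal N_{e'}}u\cdot\mathbf 1(e'\text{ is uncut}).$$
The right side does not depend on the list. Its expectation is at most $2\kappa d+2(6/\kappa^2)^d\,b\,\theta\le b^{-10}$. •

We say that $e$ is *live* for $r$ at $x$ if $e\in A_r(x)$. Let $F_e^*(x,\lambda)$ be the sum of the values $f_{r,P}(x,\lambda)$ over the terms assigned to $e$ for which $e\in A_r(x)$. For $q\in T$ put
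$$\varphi_e(x,q):=\mathbb E[F_e\mid x,\ \lambda_{B(e)}=q],\qquad\varphi^*_e(x,q):=\mathbb E[F^*_e\mid x,\ \lambda_{B(e)}=q].$$
Then $0\le\varphi_e^*\le\varphi_e\le2N$. By Statement 4.3(ii), for every $P=(s,Q,t)$ and $q\in T$,
$$\mathbb E_x\sum_{e\in Q}\big(\varphi_e(x,q)-\varphi_e^*(x,q)\big)\le k\,b^{-10}\|S_P\|\le2Nb^{-9}.\tag{4.2}$$

## 5. Changing the labels along a route

A random state makes $P$ very long, whereas the useful upper bounds on the $F_e$ come from states that make $P$ short. In this section we carry such bounds over to random states. Distances between distributions are total variation distances.

**Statement 5.1.** *Let $Z$ be a function of independent variables, each uniform on a set of size at most $k+1$. Suppose that $Z$ takes at most $\exp(K)$ values. Choose $j$ variables successively, each uniformly among the unchosen members of a prescribed set, with at least $w$ choices at every step. Fix the chosen variables at prescribed values. Then the expected distance between the resulting distribution of $Z$ and its original distribution is at most $j\sqrt{(k+1)K/(2w)}$.*

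*Proof.* By independence, the mutual informations between $Z$ and the individual variables add up to at most $K$. Suppose that fixing a variable at a given value moves the distribution of $Z$ by $\Delta$. By Pinsker's inequality, its mutual information with $Z$ is then at least $2\Delta^2/(k+1)$. The Cauchy–Schwarz inequality gives the case $j=1$. After each step the remaining variables are still independent and uniform, so the general case follows from the triangle inequality. •

Fix distinct $s,t$. A *coloring* $\mu$ prescribes an element of $T$ for each stage, and an element of $T\cup\{o\}$ for each of $U_1,\dots,U_{M-1}$. We write $\mu_e$ for the color of the stage containing $e$. Let $S(y,\mu)$ be the value of $S_P$ when $x$ has pattern $y$ and $\lambda$ agrees with $\mu$ on the blocks and hubs of $Q$. This value does not depend on $Q$.

A *rule* associates with each pattern $y$ a pattern $y'$ and a set $I$ of block edges of the route, specified by their positions. We require $y$ and $y'$ to agree at both ends of every edge in $I$.

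**Statement 5.2.** *Fix a coloring $\mu$ and a rule. Let $Q$ and $x$ be random, and apply the rule to the pattern $y$ of $x$. With probability at least $1-N^{-7}$,*
$$\sum_{e\in I}\varphi_e(x,\mu_e)\le S(y',\mu)+\varepsilon.\tag{5.1}$$

*Proof.* In each $W_r$ choose a basis as in (2.4), this time for the maximum norm. The basis functions take values in $[-1,1]$, and every term has coefficients of absolute value at most $2N$. Below, rounding is to the nearest multiple of $\delta:=N^{-20}$.

For a function $u$ of the state, let $\bar u(x)$ be its expectation given $x$ and given that $\lambda$ agrees with $\mu$ on the blocks and hubs of $Q$.

*Step 1: the other blocks and the hubs.* Condition on $x$ and on the edge $e$ in a given position of $Q$. Fix $\lambda_{B(e)}=\mu_e$. Let $u$ be a basis function of a space $W_r$ with $e\in E_r$. The other $2M-2$ blocks and hubs of $Q$ are still uniform, each among $H$ possibilities.

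Apply Statement 5.1 to the rounded value of $u$, with $K=\ln(3/\delta)$. The expected distance is at most $N^{-23}$; in case (B) it is zero. Hence the expected value of
$$\big|\,\bar u(x)-\mathbb E[u\mid x,\ \lambda_{B(e)}=\mu_e]\,\big|$$
is at most $\delta+2N^{-23}\le2\delta$. By (4.1),
$$\mathbb E\sum_{e\in Q}\big|\bar F_e(x)-\varphi_e(x,\mu_e)\big|\le2N\cdot d\,b^2N\cdot2\delta.$$
By Markov's inequality, this sum exceeds $\varepsilon/2$ with probability at most $N^{-8}$.

*Step 2: the other bits.* The pattern $y$ is independent of $Q$. Condition on $y$, on the blocks and hubs of $Q$, and on the vertices that are ends of edges in $I$. By (4.1), we may assume that $\sum_{e\in I}\rho_e\le N^{10}$, at a cost of $N^{-8}$ in probability.

Let $Z(x)$ list the rounded values $\bar u(x)$ for the basis functions $u$ of all spaces $W_r$ with $E_r\cap I\ne\emptyset$. The function $Z$ takes at most $\exp(N^{11})$ values, and its definition does not involve the remaining vertices of $Q$. For every choice of those vertices, the coefficients of the terms give a linear function $\ell_Q$ with
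$$\Big|\sum_{e\in I}\bar F_e(x)-\ell_Q(Z(x))\Big|\le2N\cdot dN^{10}\delta\le\varepsilon/4\qquad\text{for all }x.$$

If $x$ has pattern $y'$, then $\sum_{e\in I}\bar F_e(x)\le S(y',\mu)$, because $\sum F_e\le S_P$. So for every such $x$,
$$\ell_Q(Z(x))\le S(y',\mu)+\varepsilon/4.\tag{5.2}$$

Fix the bits at the ends of the edges in $I$, where $y$ and $y'$ agree. The remaining vertices of $Q$ are chosen successively, each among at least $n-N$ possibilities. Apply Statement 5.1 to $Z$ twice, with the values prescribed by $y$ and by $y'$. The distributions of $Z$ under these two patterns are then at expected distance at most $N^{-8}$.

For a given $Q$, (5.2) is an event determined by $Z$, and it is certain under $y'$. So under $y$ it fails with probability at most $N^{-8}$, averaged over $Q$. When it holds, $\sum_{e\in I}\bar F_e(x)\le S(y',\mu)+\varepsilon/2$.

Together with Step 1 this gives (5.1), with total failure probability at most $3N^{-8}$. •

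## 6. Peaks

Divide the $L$ positions of each stage into consecutive triples. A triple is a *peak* if $x$ reads $0,1,0$ on it. The first and second edges of a peak $p$ are denoted by $p^+$ and $p^-$. We omit the argument $x$ from $\varphi$ and $\varphi^*$.

**Statement 6.1.** *Fix distinct $s,t$. With probability at least $1-4b^{-3}$ over $Q$ and $x$, the following hold for $P=(s,Q,t)$:*

(i) *$\varphi_{p^+}(q)+\varphi_{p^-}(q)\le4$ for every peak $p$ and every $q\in T$;*

(ii) *$\varphi_{p_1^-}(s)+\varphi_{p_2^+}(t)\le2-2/\alpha+\varepsilon$ whenever the peak $p_1$ lies in an earlier stage than the peak $p_2$;*

(iii) *each of $\varphi_{p^-}(s)$ and $\varphi_{p^+}(t)$ is at most $2-2/\alpha+\varepsilon$, for every peak $p$;*

(iv) *$\varphi^*_{p^+}(s)+\varphi_{p^-}(s)\ge2-2\varepsilon$ for all but at most $2Nb^{-4}$ peaks $p$.*

*Proof.* For (i)–(iii) we apply Statement 5.2 to each triple or pair of triples. If the triples in question are not all peaks, the rule takes $I=\emptyset$.

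For (i), take $I=\{p^+,p^-\}$, and let $y'$ be 1 only at the middle of $p$. Color the stages $q$ and the hubs $o$. Then $P$ has length 4.

For (ii), take $I=\{p_1^-,p_2^+\}$. Let $y'$ be 0 strictly between the middles of $p_1$ and $p_2$, and 1 elsewhere. Color the stages up to that of $p_1$ by $s$, and the later stages by $t$. Color the hubs before $p_1$ by $s$, those after $p_2$ by $t$, and the others by $o$. The labels along $P$ are then $s,\dots,s,o,\dots,o,t,\dots,t$, so its length is 2.

For the first bound in (iii), take $I=\{p^-\}$. Give $P$ the label $s$ up to the middle of $p$, and the label $o$ at all later inner vertices. The length is again 2. The second bound is symmetric.

This uses Statement 5.2 at most $2N^2$ times. So (i)–(iii) fail with probability at most $2N^{-5}$.

To prove (iv), we use colorings in which all stages have the same color $q$ and all hubs have color $o$. Put
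$$V(q):=\operatorname{cut}(y)+4M-\sum_{e\in Q}\varphi_e(q).$$
Always $V(q)\ge-2N^2$. Take $y'=y$, and let $I$ contain all block edges of $Q$. By (5.1) and (3.2), $V(q)\ge0$ with probability at least $1-N^{-7}$.

The average of $\varphi_e(q)$ over $q\in T$ is $\mathbb E[F_e\mid x]$. So (3.2) and Statement 4.2 give
$$\frac1k\sum_{q\in T}\mathbb EV(q)\le4M/\theta+4M+2.$$
It follows that $\mathbb E\max\{V(s),0\}\le5kM/\theta\le5b^5/\theta$. With probability at least $1-b^{-3}$, therefore,
$$V(s)\le5b^8/\theta.\tag{6.1}$$

For a peak $p$ put $\Delta_p:=2-\varphi_{p^+}(s)-\varphi_{p^-}(s)$. Fix a set $J$ of triples, and let $J'$ be the set of peaks in $J$. We use two more rules, both with stage color $s$.

- Change the middle bits of the peaks in $J'$ to 0, and let $I$ contain all block edges of $Q$ outside these peaks. Then $\operatorname{cut}(y')=\operatorname{cut}(y)-2|J'|$.
- Let $y'$ be 1 only at the middles of the peaks in $J'$, and let $I$ consist of the edges of these peaks. Then $\operatorname{cut}(y')=2|J'|$.

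By (5.1) and (3.2), the first rule gives the upper bound, and the second the lower bound, in
$$-4M\le\sum_{p\in J'}\Delta_p\le V(s).\tag{6.2}$$
For each $J$, (6.2) fails with probability at most $2N^{-7}$. So, with probability at least $1-4N^{-7}$, the pair $(Q,x)$ satisfies (6.2) for at least half of all sets $J$.

Fix such a pair that also satisfies (6.1). Suppose that $j\ge1$ peaks have $\Delta_p>\varepsilon$. We use Erdős's argument for the Littlewood–Offord problem [Er]. Fix $J$ outside these $j$ peaks. The subsets of them for which the sum in (6.2) falls in a given interval of length $\varepsilon$ form an antichain. By Sperner's theorem, they make up a fraction at most $j^{-1/2}$ of all subsets. The interval in (6.2) is covered by at most $6b^{10}/\theta$ intervals of length $\varepsilon$. Hence $1/2\le6b^{10}\theta^{-1}j^{-1/2}$, and
$$j\le144\,b^{20}\theta^{-2}\le Nb^{-4}.$$

Finally, by (4.2), the expected number of edges with $\varphi_e(s)-\varphi^*_e(s)>\varepsilon$ is at most $2Nb^{-7}$. This number exceeds $Nb^{-4}$ with probability at most $2b^{-3}$. A peak with $\Delta_p\le\varepsilon$ whose first edge is not of this kind satisfies the inequality in (iv). The failure probabilities add up to less than $4b^{-3}$. •

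We now use the full strength of the assumption that (3.1) fails.

**Statement 6.2.** *There are $Q$, $x$ and distinct $s,t$ such that (i)–(iii) of Statement 6.1 hold and at least $N/(50b^2)$ peaks $p$ satisfy*
$$\varphi_{p^+}(t)+\varphi_{p^-}(s)\ge2-2\varepsilon-4\tau.\tag{6.3}$$

*Proof.* Call a block edge *thin* at $x$ if it is live for at most $1200d^2R/m_0$ indices $r$. The first edge of a random triple of $Q$ is a uniform block edge, independent of $x$. By Statement 4.3(i), it fails to be thin with probability at most $1/100$. So, with probability at least $1/2$, at most $1/50$ of the $N/3$ triples have a first edge that is not thin.

The triples are peaks independently, each with probability $1/8$. So, with probability at least $9/10$, at least $1/10$ of them are peaks. Also, with probability at least $1-4/b$, Statement 6.1 holds for all ordered pairs $s,t$ at once. Fix $Q$ and $x$ with these three properties. Then at least $N/40$ peaks have a thin first edge.

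For such an edge $e$, let $\mathcal Z_e\subseteq\mathbb R^T$ be spanned by the vectors
$$q\mapsto\mathbb E[f\mid x,\ \lambda_{B(e)}=q],\qquad\text{where } f\in W_r\text{ and } e\in A_r(x).$$
This space does not depend on $s,t$, and it contains $\varphi_e^*$ for every choice of $s,t$. Its dimension is at most $1200d^3R/m_0$. Since (3.1) fails, $k>(1+2/\tau)^{\dim\mathcal Z_e}$.

Give $\mathcal Z_e$ the maximum norm. The $k$ evaluations $z\mapsto z(q)$ lie in the unit ball of the dual space. By (2.3), there are distinct terminals $s,t$ with
$$|z(s)-z(t)|\le\tau\max_{q\in T}|z(q)|\qquad\text{for all }z\in\mathcal Z_e.\tag{6.4}$$

Some pair $s,t$ satisfies (6.4) for the first edges of at least $N/(40b^2)$ peaks. Take $P=(s,Q,t)$, and discard the exceptional peaks of Statement 6.1(iv). At least $N/(50b^2)$ peaks remain. For each of them, $0\le\varphi^*_{p^+}\le4$ by Statement 6.1(i). So (6.4) yields
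$$\varphi_{p^+}(t)\ge\varphi^*_{p^+}(t)\ge\varphi^*_{p^+}(s)-4\tau,$$
and (6.3) follows from Statement 6.1(iv). •

*Proof of Lemma 3.1.* Take $Q,x,s,t$ as in Statement 6.2.

*Case (A).* Here $4\tau=1/(2\alpha)$. A stage contains $L/3$ triples, so the peaks satisfying (6.3) occur in at least $3M/(50b^2)=3b^2/50>4\alpha+1$ stages. Choose one such peak from each of these stages. Let $p_1,p_2$ be consecutive chosen peaks. By (6.3) for $p_2$, followed by Statement 6.1(ii),
$$\varphi_{p_2^-}(s)\ \ge\ 2-2\varepsilon-\frac1{2\alpha}-\varphi_{p_2^+}(t)\ \ge\ \varphi_{p_1^-}(s)+\frac3{2\alpha}-3\varepsilon\ \ge\ \varphi_{p_1^-}(s)+\frac1\alpha.$$
Thus $\varphi_{p^-}(s)$ grows by more than 4 along the chosen peaks. By Statement 6.1(i) it stays in $[0,4]$, a contradiction.

*Case (B).* Here $4\tau=(2-\alpha)/2$. For a peak satisfying (6.3), Statement 6.1(iii) gives
$$2-2\varepsilon-4\tau\le4-4/\alpha+2\varepsilon.$$
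Since $4/\alpha-2\ge2-\alpha$, this implies $2-\alpha\le8\varepsilon$, contrary to the hypothesis.

So (3.1) holds in both cases. This completes the proofs of Theorems 2 and 3. ••
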